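\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\cost}{{\sf cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{A Bicriteria Approximation Scheme for Minisum Sink Location in Planar Dynamic Networks with Splittable Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The minisum $k$-sink location problem asks for $k$ sinks in a dynamic network which minimize the sum of the evacuation times. When $k$ is part of the input, efficient algorithms have essentially been confined to paths. We treat undirected planar networks, and more generally networks excluding a fixed minor, with arbitrary transit times, capacities and supplies. We use the continuous model in which the supply of a vertex may be split among routes and sinks. Let $\OPT(k)$ be the optimal cost with $k$ sinks. For every fixed $\eps>0$, we give a randomized polynomial-time algorithm which places at most $(1+\eps)k$ sinks at cost at most $(1+\eps)\OPT(k)$. This yields a randomized polynomial-time approximation scheme when the bound on the number of sinks is replaced by a uniform opening cost. With at most $k$ sinks, we obtain cost at most $\OPT(k)+\eps\,\OPT(\lceil(1-\eps)k\rceil)$. The main tool is an exchange lemma for two evacuations whose routes may cross arbitrarily often.
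\end{abstract}

\section{Introduction}
A coastal city which builds tsunami shelters must decide where to put them. Distance alone is a poor guide, since everybody leaves at once and queues form on narrow streets. The streets of a city also form a two-dimensional network, in which people heading for different shelters share roads and cross each other's routes. This paper studies shelter location on such networks.

Congestion is represented by the {\it dynamic networks} of Ford and Fulkerson~\cite{ff}. Vertices hold supplies, and each edge has a transit time and a bound on the rate at which supply enters it. The {\it $k$-sink location problem} asks for $k$ sinks which minimize the last arrival time ({\it minimax}) or the sum of the arrival times ({\it minisum}). In the {\it confluent} model, all supply leaving a vertex takes the same edge. In the {\it non-confluent} model every dynamic flow is allowed, so supplies may be split.

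Higashikawa, Golin and Katoh~\cite{hgk} solved the confluent minisum problem on paths with uniform capacity by proving a Monge property, and asked for extensions to general capacities and to other networks such as trees. Benkoczi et al.~\cite{bbhkk} handled paths with general capacities and again left other networks open. Higashikawa, Katoh, Teruyama and Watase~\cite{hktw} solved both models on paths in almost linear time, and Chi and Lian~\cite{cl} recently accelerated the underlying Monge computation. For the minimax criterion, Chen and Golin~\cite{cg} solved the confluent problem on trees, and Belmonte et al.~\cite{bhko} gave an approximation scheme on general networks for fixed $k$. Without capacities, the minisum problem is the $k$-median problem, which is NP-hard on planar graphs~\cite{kh}. Cohen-Addad, Klein and Mathieu~\cite{ckm} gave approximation schemes for $k$-median and uniform facility location on minor-free graphs. For the non-confluent minisum problem with unbounded $k$, we know of no published approximation scheme, even on trees.

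In this paper, we study the non-confluent minisum problem on undirected networks which exclude a fixed minor. These include trees and planar networks. For every fixed $\eps>0$, we find in randomized polynomial time at most $(1+\eps)k$ sinks of cost at most $(1+\eps)\OPT(k)$ (Theorem~\ref{thm:main}). Hence the total evacuation time plus a uniform price per sink can be approximated within $1+\eps$ (Corollary~\ref{cor:fl}). With at most $k$ sinks we achieve $\OPT(k)+\eps\,\OPT(\lceil(1-\eps)k\rceil)$ (Theorem~\ref{thm:exact}). We do not obtain the ratio $1+\eps$ with $k$ sinks on all instances. The exponent of the running time grows very quickly with $1/\eps$.

The difficulty is that two routes which cross at different times cannot be uncrossed. The areas served by the sinks therefore need not form a planar map. We compare two evacuations through the paths of their difference. Paths with few crossings are handled by separators. A path with many crossings can use the crossing paths as side streets, and so can be reconnected with many other paths. This shows that a random batch of small swaps improves any poor solution. Local search on a randomly thinned objective then finds an improvement without knowing the batch.

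Several ingredients are borrowed. Separators were used to analyze local search in~\cite{ch,mr,ckm}, and differences of flows in~\cite{kpr}. Our potential is of the kind introduced by Filmus and Ward~\cite{fw}. Smoothing a dynamic flow by a random delay is due to Fleischer and Skutella~\cite{fs}, and we separate time scales by shifting~\cite{baker}.

\section{$k$-sink location problem with a time horizon}
\label{sec:hor}

\subsection{Preliminaries}

\subsubsection{Model definition:}
Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and no $K_h$ minor, where $h\ge3$ is fixed. An edge $e$ has transit time $\tau_e>0$ and capacity $c_e>0$. A vertex $v$ has supply $w_v\ge0$, and $W=\sum_v w_v$. All data are rational. Supply may enter $e$ from either end at rate at most $c_e$, and may wait at vertices.

As in~\cite{hgk}, supply consists of infinitesimal {\it units}. The amount of supply in a set of units is its {\it mass}, and $\int$ denotes integration over units. A random choice made by a unit means that the unit is split in proportion to the probabilities. An {\it evacuation} to $S\subseteq V$ gives each unit $x$ a timed walk from its origin to $S$, subject to the capacities. We write $t(x)$ for its arrival time, which is $0$ if $x$ starts in $S$.

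Sinks are placed at vertices. This loses nothing: for fixed entry times into an edge, the cost is linear in the position of a sink on that edge.

\subsubsection{Problem definition:}
Let $\cost(S)$ be the minimum of $\int t(x)$ over all evacuations to $S$, and let
\[
\OPT(k)=\min\{\cost(S)\mid S\subseteq V,\ |S|\le k\}.
\]
This section treats an auxiliary problem. We are also given a {\it horizon} $T$ and a possibly empty set $A_0$ of existing sinks. A unit pays its arrival time at $S\cup A_0$, or is {\it abandoned} and pays $T$. Let $\cost_T(S)$ be the minimum total payment, and let $\OPT_T(k)$ be its minimum over $|S|\le k$. The minima over flows are attained by earliest arrival flows~\cite{bs}. Our aim is a solution of cost $\OPT_T(k)+O(\eps)WT$.

Throughout, $1/\eps$ is an integer which is at least $10$, and the constants in $O(\cdot)$ are absolute. We assume $k\ge1$ and $W>0$ when choosing sinks, since otherwise there is nothing to choose.

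\subsection{Time-expanded formulation}
Fix an integer $N\ge n/\eps^2$ and take $T/N$ as the unit of time, called a {\it step}. Round all transit times up to integers. Scale supplies and capacities by a common factor so that $W=\eps k$.

The time-expanded network has a node $(v,t)$ for $v\in V$ and $t=0,\ldots,N$, with supply $w_v$ at $(v,0)$. Each edge $e=uv$ gives arcs from $(u,t)$ to $(v,t+\tau_e)$ and from $(v,t)$ to $(u,t+\tau_e)$, of capacity $c_e$. There are also uncapacitated waiting arcs from $(v,t)$ to $(v,t+1)$.

In this network, a {\it sink} is a labelled object placed at a vertex, and it {\it absorbs mass at most $1$ in total}. Several sinks may share a vertex. Given a set $X$ of sinks, flow may leave at $(v,t)$ through a sink of $X$ at $v$. If $v\in A_0$ or $t=N$, it may also leave through a {\it permanent exit}, without limit. Flow leaving at $(v,t)$ pays $t$. Let $U(X)$ be the minimum total payment, and put
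\[
F(X)=1-\frac{U(X)}{NW}\in[0,1].
\]
One minimum cost flow computation evaluates $F(X)$.

\begin{clm}\label{clm:smooth}
Suppose that each unit is abandoned or has a walk, with integer times, to $X\cup A_0$, and that each sink of $X$ receives mass at most $1$. Suppose that in any $\Lambda$ consecutive steps, each edge $e$ is entered from each end by mass at most $(1+\zeta)\Lambda c_e$. Then $U(X)$ exceeds the total payment of this plan by at most $(\Lambda+\zeta N)W$.
\end{clm}
\begin{proof}
Delay each unit by a uniformly random number in $\{0,\ldots,\Lambda-1\}$. At most $(1+\zeta)c_e$ then enters $e$ from one end in one step. Abandon each unit with probability $\zeta/(1+\zeta)$, and abandon those arriving after step $N$. \qed
\end{proof}

The next claim is a case of a theorem of Gale and Politof~\cite{gp}.
\begin{clm}\label{clm:sub}
$F$ is monotone and submodular.
\end{clm}
\begin{proof}
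Monotonicity is clear. Join all sinks and permanent exits to one target node. Let $f$ and $f'$ be optimal for $X\cap Y$ and $X\cup Y$. Decompose $f'-f$ into simple cycles which agree with it in sign. Each cycle enters the target at most once, so it involves at most one sink outside $X\cap Y$. Adding to $f$ the cycles which involve $X\setminus Y$ gives a flow for $X$. Adding the other cycles instead gives a flow for $Y$. Hence $U(X)+U(Y)\le U(X\cap Y)+U(X\cup Y)$. \qed
\end{proof}

We write $F(Y\mid X)=F(X\cup Y)-F(X)$, and likewise for other set functions. We use a standard fact about a nonnegative monotone submodular function $\varphi$: if a random subset $X'$ of $X$ contains each element with probability at least $p$, then
\begin{equation}\label{eq:thin}
\E\,\varphi(X')\ge p\,\varphi(X).
\end{equation}

\begin{clm}\label{clm:disc}
{\rm (i)} Some set $O$ of $k$ sinks has $F(O)\ge1-\OPT_T(k)/(WT)-4\eps$.\\
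{\rm (ii)} A flow attaining $U(X)$ gives a solution of the original problem, with sinks at the vertices of $X$, of cost at most $(1-F(X)+\eps)WT$.
\end{clm}
\begin{proof}
(i) Take an optimal solution. Replacing cycles by waiting, we may assume that its walks are simple. If a unit enters its $j$-th edge at time $t$, let it enter at step $\lfloor t\rfloor+j-1$. This respects the rounded transit times and causes a delay less than $n$. A vertex outside $A_0$ which absorbs mass $m$ is given $\lceil m\rceil$ sinks, so we use at most $k+W=(1+\eps)k$ sinks. Claim~\ref{clm:smooth} applies with $\Lambda=n/\eps$ and $\zeta=\eps$, and the total loss is at most $3\eps NW$. By (\ref{eq:thin}), keeping the best $k$ sinks lowers $F$ by at most $\eps$. If there are fewer than $k$, add arbitrary ones.

(ii) Spread the flow of step $t$ uniformly over the interval $[t,t+1)$. Each unit pays at most one more step. \qed
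\end{proof}

\subsection{Partitioning walks with few crossings}
Two walks {\it meet} if they share a vertex of $G$; in particular, a walk meets itself. The following lemma is the only place where the excluded minor is used. Its proof adapts the flow arguments for separators in~\cite{blr,mat,kl}.

\begin{lem}\label{lem:light}
For $D\ge1$ and $\delta>0$ there is an integer $q=q(h,D,\delta)$ with the following property. Let $Y$ be a finite set of terminals placed at vertices of $G$, and take finitely many weighted walks, each joining two terminals. Suppose that the walks ending at any terminal have total weight at most $1$, and that the walks meeting any given walk have total weight at most $D$. Then $Y$ has a partition into parts of size at most $q$ such that the walks joining different parts have total weight at most $\delta|Y|$.
\end{lem}
\begin{proof}
Regard each walk $P$, of weight $x_P$, as an edge of capacity $x_P$ in a graph on $Y$. We use the theorem of Leighton and Rao~\cite{lr}: if every cut $(Y_1,Y_2)$ of an $m$-vertex graph has capacity at least $\phi|Y_1||Y_2|$, then $\Omega(\phi/\log m)$ flow can be sent between all pairs of vertices simultaneously.

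We first show that every $Y'\subseteq Y$ of sufficiently large size $m$ has a cut of capacity at most $m^{-1/3}\min\{|Y_1|,|Y_2|\}$. Otherwise the theorem applies to $Y'$ with $\phi=m^{-4/3}$. Choose two terminals of $Y'$ independently and uniformly, and choose a random flow path between them. This route uses $P$ with probability at most $\beta x_P$, where $\beta=O(m^{-2/3}\log m)$. Two independent routes thus contain walks which meet with probability at most
\[
\beta^2\sum_P x_PD\le\beta^2mD=O(Dm^{-1/3}\log^2m).
\]
Subdivide every edge of $K_h$ twice. Map the vertices of this graph independently and uniformly to $Y'$, and its edges to random flow paths. Edges without a common end receive independent routes. If $m$ is large in terms of $h$ and $D$, then with positive probability the images of the vertices are distinct terminals and no two such routes meet in $G$.

For each vertex $i$ of $K_h$, let $B_i$ be the union of the routes of the edges at $i$. The sets $B_i$ are connected and disjoint. The middle route of the subdivided edge $ij$ joins $B_i$ to $B_j$, and avoids all other sets $B_l$ and all other middle routes. This gives a $K_h$ minor, a contradiction.

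Now use such cuts to split every part with more than $q$ terminals, and charge each cut equally to the terminals on its smaller side. Whenever a terminal is charged, its part is at least halved. Its total charge is therefore at most $q^{-1/3}\sum_{j\ge0}2^{-j/3}<5q^{-1/3}$, which is at most $\delta$ for large $q$. \qed
\end{proof}

\subsection{Key properties of random swaps}
Let $X[p]$ contain each sink of $X$ independently with probability $p$. Put $p_g=(1-\eps^2)^g$, and define
\[
\Psi_g(X)=\E\,F(X[p_g]),\qquad \Psi(X)=\sum_{g\ge0}\eps(1-\eps)^g\,\Psi_g(X).
\]
These functions are monotone and submodular. Under $\Psi$, a given sink is deleted with probability at most $\sum_g\eps(1-\eps)^g g\eps^2\le\eps$. By (\ref{eq:thin}),
\begin{equation}\label{eq:psi}
F(X)-\eps\le\Psi(X)\le F(X).
\end{equation}

Let $L$ and $O$ be sets of $k$ sinks each, with distinct labels. An {\it $r$-pairing} is a partition of $L\cup O$ into {\it blocks} $L_i\cup O_i$, where $L_i\subseteq L$, $O_i\subseteq O$ and $1\le|L_i|=|O_i|\le r$. Make each block {\it active} independently with probability
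\[
\alpha=\eps^{2r}.
\]
The {\it hybrid} $H$ is obtained from $L$ by replacing $L_i$ with $O_i$ in every active block. The algorithm rests on two lemmas.

\begin{lem}\label{lem:exch}
There are constants $r^*$ and $N_0$, depending only on $h$ and $\eps$, such that for $N\ge N_0$ any $L$ and $O$ have an $r$-pairing with $r\le r^*$ and
\[
\E\,\Psi(H)-\Psi(L)\ge\alpha\bigl(\Psi(O)-\Psi(L)-12\eps\bigr).
\]
\end{lem}

\begin{lem}\label{lem:local}
If every block of an $r$-pairing satisfies $\Psi((L\setminus L_i)\cup O_i)\le\Psi(L)+\eps/k$, then $\E\,\Psi(H)-\Psi(L)\le4\eps\alpha$.
\end{lem}

\subsubsection{Proof of Lemma \ref{lem:exch}:}
For $D\ge1$, put $q=q(h,D,\eps^2/2)$, $r(D)=q(2q+1)$ and $\eta(D)=\eps^{2r(D)+1}$. Define
\[
D_1=1,\qquad D_{j+1}=D_j+r(D_j)\,\eta(D_j)^{-9}\quad(1\le j\le1/\eps).
\]
Let $r^*$ and $N_0$ be the maxima of $r(D_j)$ and $\eta(D_j)^{-3}$, respectively, over $j\le1/\eps$.

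\medskip\noindent
{\it Step 1: difference paths.}
Let $\omega$ be the random subset of $L\cup O$ which survives the thinning in the definition of $\Psi$. Then $\Psi(X)=\E\,F(X\cap\omega)$ for every $X\subseteq L\cup O$. For each value of $\omega$, take optimal flows $f$ for $L\cap\omega$ and $f'$ for $O\cap\omega$.

Decompose $f'-f$ into paths and cycles which traverse an arc forwards only if $f'>f$ on it, and backwards only if $f'<f$. Each path starts where flow leaves in $f$ and ends where flow leaves in $f'$. We allow paths with a single node, so that the starts account for all flow leaving in $f$, and the ends for all flow leaving in $f'$. Discard the cycles. If we add to $f$ any portions of these paths, each with at most its full mass, every arc flow stays between $f$ and $f'$.

Let a path $P$ have mass $x_P$, starting time $t^-_P$ and ending time $t^+_P$. Its {\it length} $|P|$ is the sum of the durations of its arcs. We have
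\begin{equation}\label{eq:diff}
\sum_Px_P=W,\qquad \sum_Px_P(t^+_P-t^-_P)=U(O\cap\omega)-U(L\cap\omega).
\end{equation}
Also $\sum_Px_P|P|\le2NW$, since every unit spends at most $N$ steps in each of $f$ and $f'$. An edge $e$ gives at most $2N$ arcs, so the paths traverse $e$ with total mass at most $2Nc_e$.

Let $\mathcal P$ be the disjoint union of these families over all $\omega$. Give $P$ the {\it weight} $\bar x_P=\Pr[\omega]\,x_P$. The total weight is $W$, and the two bounds just stated also hold for $\mathcal P$ with these weights. Let $\chi(P)$ be the total weight of the paths of $\mathcal P$ whose projections to $G$ meet that of $P$.

\medskip\noindent
{\it Step 2: the blocks.}
For some $j\le1/\eps$, the paths with $D_j<\chi(P)\le D_{j+1}$ have weight at most $\eps W$. Put $D=D_j$, $D'=D_{j+1}$, $r=r(D)$ and $\eta=\eta(D)=\eps\alpha$.

Apply Lemma~\ref{lem:light} to the terminals $L\cup O$ and to the paths which join two of them and have $\chi(P)\le D$. We obtain parts of size at most $q$, and the paths between parts have weight at most $\eps^2k=\eps W$.

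Assign to each part its number of sinks in $L$ minus its number in $O$. These integers lie in $[-q,q]$ and sum to zero, so they can be ordered with all partial sums in $[-q,q]$. By the pigeonhole principle, some nonempty collection of at most $2q+1$ parts has sum zero. Make its union a block and repeat. This gives an $r$-pairing.

Call a path {\it internal} if the sinks of $L\cup O$ at its ends lie in one block, and assign it to such a block. This includes all paths with an end at a permanent exit. Call any other path {\it heavy} if $\chi(P)>D'$, and {\it lost} otherwise. The lost paths have weight at most $2\eps W$.

\medskip\noindent
{\it Step 3: grouping the heavy paths.}
Put $\theta=\eta^3$ and $\gamma=\eta^7$. Cut each $Q\in\mathcal P$ into {\it pieces}, where the $l$-th piece consists of the nodes whose distance along $Q$ from its start lies in $[l\theta N,(l+1)\theta N)$. A piece $R$ of $Q$ has weight $\bar x_R=\bar x_Q$, and projects to a walk of transit time less than $\theta N$. The total weight of the pieces is at most
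\[
\sum_Q\bar x_Q\Bigl(1+\frac{|Q|}{\theta N}\Bigr)\le\frac{3W}{\theta}.
\]
Divide time into at most $2/\theta$ {\it slabs} $[l\theta N,(l+1)\theta N)$.

From now on, fix $\omega$. Split each heavy path $P$ of $\omega$ into parallel {\it strands}, one for each $Q\in\mathcal P$ meeting $P$, of mass $x_P\bar x_Q/\chi(P)$. The path $Q$ may belong to another value of $\omega$. For this strand, choose a node $(v,t)$ of $P$ and a node of $Q$ with the same vertex $v$. Call $(v,t)$ its {\it cut node}. The strand is assigned to the slab of $t$ and to the piece containing the chosen node of $Q$, at the position of that node.

For each piece $R$ and each slab, order the assigned strands by position. Divide them into consecutive {\it groups} of mass exactly $\gamma\bar x_R$, splitting strands when necessary. The remainder has mass less than $\gamma\bar x_R$, and we treat it as lost. These remainders have total mass at most $6\gamma W/\theta^2=6\eta W$.

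Consider a group on $R$. Let $u_i$ and $u'_i$ be the masses of its strands which start and end, respectively, in block $i$. Each sink absorbs at most $1$, and each heavy path $P$ gives at most $x_P\bar x_R/D'$ to the group. Hence $u_i,u'_i\le r\bar x_R/D'$.

Let $\mu$ and $\mu'$ be the sums of $u_i$ and $u'_i$ over the active blocks. Since $\sum_iu_i=\sum_iu'_i=\gamma\bar x_R$, the difference $\mu-\mu'$ has mean zero. Its variance is at most $\sum_i(u_i^2+u_i'^2)\le2r\gamma\bar x_R^2/D'$. As $D'\ge r\eta^{-9}$,
\begin{equation}\label{eq:conc}
\E\max\{\mu-\mu',0\}=\tfrac12\E|\mu-\mu'|\le\gamma\bar x_R\sqrt{r/(\gamma D')}\le\eta\cdot\gamma\bar x_R.
\end{equation}
The sum of these bounds over all groups is at most $\eta W$.

\medskip\noindent
{\it Step 4: a flow with jumps.}
Start with $f$ and add the internal paths of the active blocks. In every group, do the following.
\begin{itemize}
\item For strands starting in active blocks, add the portion before the cut node.
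\item For strands ending in active blocks, add the portion after the cut node.
\item Scale down the larger of these two collections, so that both have mass $\min\{\mu,\mu'\}$.
\item Match the surpluses at cut nodes to the deficits, using artificial arcs called {\it jumps}.
\end{itemize}
Finally, abandon any flow which still leaves through a sink of an active $L_i$.

The result satisfies flow conservation, the arc capacities and the limits of the sinks. It uses only $H\cap\omega$ and permanent exits, and its jumps have total mass at most $W$.

Before the scaling, an internal path or a grouped strand changes the payment by $\alpha(t^+_P-t^-_P)$ per unit mass in expectation. The scaling costs at most $N\max\{\mu-\mu',0\}$ per group. A lost path or strand changes the payment by $\alpha(N-t^-_P)\le\alpha(t^+_P-t^-_P+N)$ per unit mass in expectation. Let $z_\omega$ be the mass of the lost paths of $\omega$. By (\ref{eq:diff}) and (\ref{eq:conc}), the expected payment is at most
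\begin{equation}\label{eq:jump}
(1-\alpha)U(L\cap\omega)+\alpha U(O\cap\omega)+\alpha N(z_\omega+6\eta W)+\eta NW.
\end{equation}

\medskip\noindent
{\it Step 5: removing the jumps.}
Decompose this flow into trajectories of units, discarding cycles. The units with more than $1/\eta$ jumps have mass at most $\eta W$, and we abandon them. Every other unit performs each jump by walking along the piece of the group. This is possible in either direction because $G$ is undirected.

Such a walk takes less than $\theta N$ steps, and the two ends of the jump lie in one slab. Thus, after its $l$-th jump, the unit can follow its trajectory exactly $l\lceil2\theta N\rceil$ steps late. Since $\theta N\ge1$, it is never more than $3\eta^2N$ steps late.

In any $\Lambda$ consecutive steps, the ordinary moves now enter $e$ from one end with mass at most $(\Lambda+3\eta^2N)c_e$. The groups of one piece and one slab occupy intervals of the piece which share no arc. Hence each traversal of $e$ by a piece $R$ carries jump mass at most $(2/\theta)\gamma\bar x_R$. By Step 1, all jumps together traverse $e$ with mass at most
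\[
(2\gamma/\theta)\cdot2Nc_e=4\eta^4Nc_e.
\]
Claim~\ref{clm:smooth} therefore applies with $\Lambda=\lceil\eta N\rceil\le2\eta N$ and $\zeta=4\eta$. For every choice of active blocks, this step costs at most $(\eta+3\eta^2+2\eta+4\eta)NW\le8\eta NW$.

Add this to (\ref{eq:jump}) and average over $\omega$. Since $\E z_\omega\le2\eps W$, $\eta=\eps\alpha$ and $6\eta\le\eps$, the total error is at most $12\eps\alpha NW$. Dividing by $NW$ proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:local}:}
Put $X_i=L\setminus L_i$, $a_i=\Psi(O_i\mid X_i)$ and $b_i=\Psi(L_i\mid X_i)$. The hypothesis says $a_i\le b_i+\eps/k$, and submodularity gives $\sum_ib_i\le1$. Let $L'$ be $L$ without the active sets $L_i$. Again by submodularity,
\begin{equation}\label{eq:batch}
\Psi(H)-\Psi(L)\le\sum_{i\ {\rm active}}\bigl(\Psi(O_i\mid L')-b_i\bigr).
\end{equation}

Condition on block $i$ being active. For $j\ne i$, the set $X_i[1-\eps^2]$ misses all of $L_j$ with probability at least $\eps^{2r}=\alpha$, independently over $j$. So we can couple the two random sets to have $X_i[1-\eps^2]\subseteq L'$. By submodularity and (\ref{eq:thin}),
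\[
\E\,\Psi_g(O_i\mid L')\le\E\,F\bigl(O_i[p_g]\bigm|X_i[p_{g+1}]\bigr)\le\frac{\Psi_{g+1}(O_i\mid X_i)}{1-\eps^2}.
\]
Multiply by $\eps(1-\eps)^g$ and sum over $g$. This gives
\[
\E\,\Psi(O_i\mid L')\le\frac{a_i}{(1-\eps)(1-\eps^2)}\le(1+2\eps)a_i.
\]
There are at most $k$ blocks. The expectation of (\ref{eq:batch}) is thus at most $\alpha\bigl(2\eps\sum_ib_i+(1+2\eps)\eps\bigr)\le4\eps\alpha$. \qed

\subsection{Algorithm and time complexity}
Take $N=\max\{N_0,n/\eps^2\}$ and start with any set $L$ of $k$ sinks. In each round, consider $L$ and all sets obtained from it by moving at most $r^*$ sinks. Estimate their values of $\Psi$ within $\eps/(8k)$ by sampling. If some move has estimated gain at least $\eps/(2k)$, make it. Otherwise stop.

By Hoeffding's inequality, polynomially many samples make all estimates correct {\it with high probability}, by which we mean with error exponentially small in the input size. Each move then gains at least $\eps/(4k)$, so we may stop after $4k/\eps$ moves. We may assume $k\le n$, so a round examines $n^{O(r^*)}$ sets.

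At the end, no move gains more than $\eps/k$. Take $O$ from Claim~\ref{clm:disc}. Lemmas~\ref{lem:exch} and~\ref{lem:local} give $\Psi(L)\ge\Psi(O)-16\eps$, and (\ref{eq:psi}) gives $F(L)\ge F(O)-17\eps$. By Claim~\ref{clm:disc}, the resulting cost is at most $\OPT_T(k)+22\eps WT$. Rescaling $\eps$ proves the following.

\begin{thm}\label{thm:hor}
Fix $h$ and $\eps>0$. Given an undirected $K_h$-minor-free dynamic network with splittable supplies, a horizon $T$ and existing sinks $A_0$, a randomized polynomial-time algorithm finds with high probability at most $k$ new sinks and a flow with total payment at most $\OPT_T(k)+\eps WT$.
\end{thm}

This bound holds with all arrival times rounded up to the end of their steps. With this convention, the flow consists of polynomially many sets of units, each with a common walk and arrival time.

\section{Minisum $k$-sink location problem}
We return to the original network, whose sinks absorb any amount. Arrival times can vary over many scales, so no single horizon is adequate. We must also evacuate the units which Theorem~\ref{thm:hor} abandons.

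\subsection{Properties of route systems}
A {\it route system} gives each unit $x$ of some set a walk and a {\it label} $b(x)$, which is at least the transit time of the walk. It has {\it load} $\kappa$ if, for every edge $e$ and every $z>0$, the units with label at most $z$ traverse $e$ with total mass at most $\kappa c_ez$. Repeated traversals are counted repeatedly. A feasible dynamic flow, labelled by its arrival times, has load $2$.

We shall build walks by concatenating walks of other systems, in either direction, and adding their labels. If system $j$ has load $\kappa_j$, and each of its walks is borrowed by at most $m_j$ times its own mass, then the new system has load $\sum_jm_j\kappa_j$.

\begin{lem}\label{lem:sched}
Let $0<\beta\le1$ and $\kappa\ge1$. Suppose that a feasible dynamic flow brings each unit $x$ of some set to a vertex by time $t(x)$, and that a route system of load $\kappa$ leads from there to $S$. Then these units can be evacuated to $S$ at cost at most
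\[
(1+\beta)^3\int t(x)+\frac{16\kappa}{\beta^2}\int b(x).
\]
\end{lem}
\begin{proof}
Multiply all entry times of the flow by $1+\beta$. This leaves rate at least $\beta c_e/2$ unused at each end of each edge. Divide time into windows $[z,(1+\beta)z)$, where $z$ is an integer power of $1+\beta$.

A unit with $b(x)>0$ takes the first window with $z\ge(1+\beta)t(x)$ and $z\ge4\kappa b(x)/\beta^2$. It starts its route at a uniformly random time in the first half of the window and never waits, so it finishes within the window. The units of this window traverse $e$ with mass at most $c_e\beta^2z/4$, and each traversal is spread over time $\beta z/2$. They therefore use rate at most $\beta c_e/2$. Each arrives by $(1+\beta)z\le(1+\beta)^3t(x)+16\kappa b(x)/\beta^2$. \qed
\end{proof}

\begin{lem}\label{lem:ref}
For a nonempty set $A\subseteq V$, one can compute in polynomial time a route system of load $2$ which leads all units from their origins to $A$ and has $\int b(x)\le4\,\cost(A)$.
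\end{lem}
\begin{proof}
Units starting in $A$ get label $0$. Let $Z$ consist of the numbers $2^j\tau_{\min}$, $j\ge0$, up to the first one which is at least $n\tau_{\max}+W/c_{\min}$. For $z\in Z$, call a walk {\it $z$-short} if its transit time is at most $z$ after each $\tau_e$ is rounded down to a multiple of $z/n$.

Divide the remaining supply into parts indexed by $Z$. Part $z$ pays $z$ per unit mass, and is sent to $A$ by a static flow on $z$-short walks which puts at most $2c_ez$ on each edge $e$. Minimizing the payment is a linear program of polynomial size, since $z$-short walks are represented by a graph with $n+1$ layers.

Its value is at most $2\,\cost(A)$. To see this, take an optimal evacuation on simple paths and round each arrival time up to $Z$, using $\max Z$ for larger times. Now decompose an optimal solution of the program into paths and make them simple. A path of part $z$ has transit time at most $2z$, and we label it $2z$. Summing a geometric series gives load $2$. \qed
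\end{proof}

\subsection{Reduction to problems with a time horizon}
\begin{lem}\label{lem:improve}
Given a nonempty set $A$ with $|A|\le2k$ and a positive number $C\ge\max\{\cost(A),\OPT(k)\}$, one can find in polynomial time, with high probability, a set $S$ and a number $C'$ such that
\[
|S|\le(1+O(\eps))k,\qquad \cost(S)\le C'\le\OPT(k)+O(\eps)C.
\]
\end{lem}
\begin{proof}
Take the routes of Lemma~\ref{lem:ref}, which we call {\it reference routes}. Let the route of $x$ end at $a(x)$, and let $m_a$ be the mass sent to $a$. Discard from $A$ all $a$ with $m_a=0$. Define the {\it scales}
\[
\sigma_a=\frac1{m_a}\Bigl(\frac Ck+\int_{a(x)=a}b(x)\Bigr),\qquad \sigma(x)=b(x)+\sigma_{a(x)}.
\]
Then $m_a\sigma_a\ge C/k$ and $\int\sigma(x)\le10C$.

\medskip\noindent
{\it Step 1: classes.}
Put $\delta=\eps^4$ and $\Gamma=\delta^{-2}$. For some residue modulo $1/\delta$, the units for which $\lfloor\log_\Gamma\sigma(x)\rfloor$ has this residue satisfy $\int\sigma(x)\le10\delta C$. Call them {\it omitted}. The other units form classes
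\[
\Omega_i=\{x\mid l_i\le\sigma(x)<u_i\},\qquad u_i=\Gamma^{1/\delta-1}l_i,\quad l_{i+1}=\Gamma u_i\quad(i\in\mathbb Z).
\]
Only polynomially many classes are nonempty. Instance $i$ has the supplies $\Omega_i$, the horizon $T_i=u_i/\delta=\delta l_{i+1}$, and the existing sinks $A_i=\{a\in A\mid\sigma_a<l_i/\Gamma\}$.

\medskip\noindent
{\it Step 2: the instances have cheap solutions.}
Take an optimal set $O$ and an optimal evacuation to it, with arrival times $t^*(x)$. Call $x\in\Omega_i$ {\it timely} if $t^*(x)\le T_i$. For $o\in O$, let $i(o)$ be a class which sends the largest timely mass to $o$, and let $M_o$ be this mass. Give $o$ to instance $i(o)$ only.

Units which are not timely are abandoned, and pay less than $t^*(x)$. For a timely unit $x\in\Omega_i$ arriving at $o$, there are three cases.

\noindent[Case 1] $i=i(o)$. The unit keeps its walk.

\noindent[Case 2] $i<i(o)$. The unit is abandoned. At $o$, this costs at most $M_o\sum_{i<i(o)}T_i\le2\delta M_ol_{i(o)}$. The sum over all $o$ is at most $2\delta\int\sigma(x)$.

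\noindent[Case 3] $i>i(o)$. The unit chooses a random timely unit $y$ of class $i(o)$ arriving at $o$. It continues backwards along the walk of $y$, and then along the reference route of $y$. This ends in $A_i$, because $\sigma_{a(y)}\le\sigma(y)<u_{i-1}$. The label is $t^*(y)+b(y)\le2T_{i-1}\le2\delta\sigma(x)$. By the choice of $i(o)$, the continuations within one instance have load $4$.

Apply Lemma~\ref{lem:sched} with $\beta=\eps$ in each instance. The total payment is at most $\OPT(k)+O(\eps)C$, and at most $k$ new sinks are used in total.

\medskip\noindent
{\it Step 3: solving the instances.}
Apply Theorem~\ref{thm:hor} to each instance and each budget $0,\ldots,k$, with accuracy $\eps l_i/T_i$. This accuracy depends only on $\eps$, and the error is at most $\eps\int_{\Omega_i}\sigma(x)$. Distribute the budget $k$ optimally by dynamic programming. We obtain sets $S_i$ with $\sum_i|S_i|\le k$, and flows with total payment at most $\OPT(k)+O(\eps)C=O(C)$.

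Call a unit {\it unserved} if it is omitted or abandoned. An abandoned unit pays at least $\sigma(x)/\delta$, so the unserved units have $\int\sigma(x)=O(\delta C)$. Each other unit $x\in\Omega_i$ reaches $S_i\cup A_i$ at a time $t(x)\le T_i$.

Delay flow $i$ by $2T_{i-1}=2\delta l_i$. The flows then occupy disjoint time intervals, so together they form a feasible {\it main flow}. Its arrival times satisfy $t'(x)\le t(x)+2\delta\sigma(x)$.

\medskip\noindent
{\it Step 4: completing the evacuation.}
Call $y$ a {\it guide} of $a=a(y)$ if $b(y)\le2\sigma_a$, $y$ is served, and $t(y)\le\sigma(y)/\eps$. A guide has $\sigma(y)\le3\sigma_a$.

Start with $S=\bigcup_iS_i$. An unserved unit follows its reference route and becomes {\it pending} at $a(x)$. A served unit of class $i$ which arrives at $a\in A_i\setminus S_i$ becomes pending there. Process the vertices $a\in A$ in decreasing order of $\sigma_a$. Add $a$ to $S$ if
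\begin{itemize}
\item[(i)] its guides have mass less than $m_a/4$, or
\item[(ii)] the mass pending at $a$ exceeds $2m_a$.
\end{itemize}
Otherwise each unit pending at $a$ chooses a random guide $y$ of $a$. It follows the reference route of $y$ backwards, and then the walk of $y$ in the main flow. This adds $b(y)+t'(y)\le8\sigma_a/\eps$ to its label. If $y\in\Omega_i$, the unit either reaches $S_i$ or becomes pending at some $a'\in A_i$. In the latter case $\sigma_{a'}<l_i/\Gamma\le3\sigma_a/\Gamma$, so $a'$ is processed later. Thus every unit reaches $S$.

\medskip\noindent
{\it Step 5: the number of sinks and the cost.}
At least half of the units of $a$ have $b(y)\le2\sigma_a$. If (i) holds, the units of $a$ which are unserved or have $t(y)>\sigma(y)/\eps$ therefore have mass at least $m_a/4$. They contribute at least $C/(4k)$ to $\int\sigma(y)$. Over all $a$, such units contribute $O(\eps C)$. Hence (i) holds for $O(\eps k)$ vertices.

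Say that $x$ {\it visits} $a$ if it becomes pending at $a$ at the end of a walk of the main flow. The first vertex visited by $x$ has $\sigma_a\le3\sigma(x)/\Gamma$, and the scale is at least halved at each further visit. So the sum of $\sigma_a$ over all visits, integrated over the units, is $O(C/\Gamma)$. If (ii) holds, then mass more than $m_a$ visits $a$, and this contributes more than $C/k$. Hence (ii) holds for $O(k/\Gamma)$ vertices.

The walks of a guide are borrowed by at most $8$ times its mass. The routes of Step 4 thus have load $2+8(2+2)=34$. Their total label is
\[
O(\delta C/\eps)+O(C/(\eps\Gamma))=O(\eps^3C).
\]
Here the first term covers the unserved units up to their first visit, and the second covers the moves following visits. Apply Lemma~\ref{lem:sched} with $\beta=\eps$ to the main flow and these routes, and let $C'$ be the resulting bound. Then $C'\le\OPT(k)+O(\eps)C$.

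The units fall into polynomially many sets with a common reference route, label, main walk and arrival time. One pass in the order of Step 4 therefore computes the pending masses, the total label and $C'$. \qed
\end{proof}

The same pass computes the mass which the constructed evacuation sends from each vertex to each sink. The inequality $\cost(S)\le C'$ holds even if $C<\OPT(k)$.

\subsection{Algorithm and time complexity for the minisum problem}
If at most $k$ vertices have positive supply, we place sinks at all of them. Otherwise $\OPT(k)\ge w_{\min}\tau_{\min}$, where $w_{\min}$ is the least positive supply.

Start with a single vertex $A$, and with the upper bound $C$ on $\cost(A)$ given by Lemmas~\ref{lem:sched} and~\ref{lem:ref}. The ratio $C/\OPT(k)$ is at most exponential in a polynomial of the input size. Repeatedly replace $(A,C)$ by the pair $(S,C')$ of Lemma~\ref{lem:improve}. Choose its accuracy so that, whenever $C\ge\OPT(k)$,
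\[
|S|\le(1+\eps)k,\qquad C'\le\OPT(k)+\eps C/2.
\]
After polynomially many rounds, some pair has a bound at most $(1+\eps)\OPT(k)$. We stop early if a bound is zero or a set has more than $(1+\eps)k$ vertices. By then, a pair of admissible size with a bound below $\OPT(k)$ has been found. We return the pair of admissible size with the smallest bound.

\begin{thm}\label{thm:main}
Fix $h$ and $\eps>0$. In an undirected $K_h$-minor-free dynamic network with splittable supplies, a randomized polynomial-time algorithm finds with high probability a set $S$ with $|S|\le(1+\eps)k$ and $\cost(S)\le(1+\eps)\OPT(k)$.
\end{thm}

The algorithm also returns its bound on $\cost(S)$. Running it for $k=1,\ldots,n$ and comparing the results gives the following.

\begin{cor}\label{cor:fl}
On the same networks, minimizing $\lambda|S|+\cost(S)$ for a given $\lambda\ge0$ admits a randomized polynomial-time approximation scheme.
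\end{cor}

\subsection{Extension to at most $k$ sinks}
We now remove the extra sinks, using a smaller solution to redirect their units. A second solution is used for a similar deletion step in~\cite{ckm}. If $k$ is bounded by a function of $\eps$, Theorem~\ref{thm:main} with accuracy less than $\min\{\eps,1/k\}$ uses no extra sink. So assume that $k$ is large.

Put $k^-=\lceil(1-\eps)k\rceil$. Apply Theorem~\ref{thm:main} with accuracy $\eps^4/8$ to $k$ and to $k^-$, obtaining $S$ and $A$. Then $|A|\le(1-\eps/2)k$, and we may assume $|S|>k$. In the evacuation constructed for $S$, let $x$ reach $s(x)$ at time $t(x)$. Lemma~\ref{lem:ref} gives $x$ a route to $a(x)\in A$ with label $b(x)$. We have $\int(t(x)+b(x))=O(\OPT(k^-))$.

Mark $s\in S$ if it receives more than half of the units of some $a\in A$. The number $u$ of unmarked sinks is at least $\eps k/2$. {\it Select} each unmarked sink independently with probability $p=\eps^3$. Let $\rho_a$ be the fraction of the units of $a$ for which $s(x)$ is selected. Say that $a$ {\it fails} if $\rho_a>3/4$. Delete a selected sink if $a(x)$ fails for at most half of its units.

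Condition on $s$ being selected. Since $s$ is unmarked, Markov's inequality shows that any given $a$ fails with probability at most $4p$. A second application shows that $s$ is kept with probability at most $8p$. For large $k$, at least $pu/2$ sinks are selected with probability at least $0.9$. At most $pu/4$ of them are kept with probability at least $1-32p\ge0.9$. When both events occur, we delete at least $\eps^4k/8$ sinks, and at most $k$ remain.

A unit arriving at a deleted sink $s$ continues as follows. It chooses a random unit $x$ of $s$ for which $a(x)$ has not failed, and uses the two walks of $x$ to reach $a=a(x)$. It then chooses a random unit $y$ of $a$ for which $s(y)$ is not selected, and uses the two walks of $y$ to reach $s(y)$.

The walks of $x$ are borrowed by at most twice its mass, and only if $s(x)$ is selected. Those of $y$ are borrowed by at most $8\rho_a$ times its mass. The continuations therefore have load $40$. Since $\E\rho_a\le p$, their expected total label is at most $10p\int(t(x)+b(x))$. With probability at least $0.9$, the total label is at most ten times this bound. Lemma~\ref{lem:sched} with $\beta=\eps$ then gives cost at most $\OPT(k)+O(\eps)\OPT(k^-)$.

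All three events occur with probability at least $0.7$. Decreasing $\eps$ does not increase $\OPT(k^-)$, so we may rescale $\eps$ to obtain the following.

\begin{thm}\label{thm:exact}
Fix $h$ and $0<\eps<1$. In an undirected $K_h$-minor-free dynamic network with splittable supplies, a randomized polynomial-time algorithm finds with probability at least $2/3$ a set $S$ with $|S|\le k$ and
\[
\cost(S)\le\OPT(k)+\eps\,\OPT(\lceil(1-\eps)k\rceil).
\]
\end{thm}

This is an approximation scheme with no extra sinks on any class of such instances in which $\OPT(\lceil(1-\beta)k\rceil)\le B\cdot\OPT(k)$ for constants $\beta>0$ and $B$.

For example, suppose that $k\le n/2$, the degrees are bounded, and all supplies, capacities and transit times lie between two positive constants. The sinks absorb arriving flow at total rate $O(k)$, so $\OPT(k)=\Omega(n^2/k)$. Splitting a spanning tree into at most $\lceil k/2\rceil$ subtrees of size $O(n/k)$ gives $\OPT(\lceil k/2\rceil)=O(n^2/k)$. Here the hidden constants depend on the assumed bounds, and the condition holds with $\beta=1/2$.

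\section{Conclusion}
We have given a randomized bicriteria approximation scheme for the minisum $k$-sink location problem with splittable supplies on undirected networks excluding a fixed minor. It yields a randomized approximation scheme for the version with a uniform opening cost. Capacities, transit times and supplies are arbitrary.

It remains open whether the ratio $1+\eps$ can be achieved with $k$ sinks on all planar instances. By Theorem~\ref{thm:exact}, the remaining instances are those in which giving up a small fraction of the sinks raises the optimum by a large factor. Other open problems are to reduce the tower-type dependence of the exponent on $1/\eps$, to allow non-uniform opening costs as in the static planar case~\cite{cpp}, and to treat the confluent model, which our exchange argument does not cover.

\end{document}
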